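# The Computational Price of Minimax Optimality in Fixed-Budget Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to approach the minimax rate of fixed-budget best arm identification with $K$ arms. Komiyama, Tsuchiya and Honda (2022) characterized this rate for an arbitrary complexity measure $H$. They asked whether a tractable algorithm attains it, and whether their neural network implementation can scale with $K$. For methods that treat $H$ as a black box, we answer both questions negatively, even when $H$ is a monotone and homogeneous function of the gaps.

A method that evaluates $H$ at $q$ points before sampling loses a factor $\Omega(K/\log q)$ in the rate. So does any trained model of $q$ bits, however it was trained. A method that may evaluate $H$ while sampling loses a factor $\Omega(\log K/\log\log q)$. We give algorithms that match these bounds up to universal constants for all $q\ge K^6$. The proofs rest on a combinatorial formula that determines the minimax rate of every monotone measure up to a constant.

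## 1 Introduction

A forecaster has $K\ge 2$ arms and a budget of $T$ draws. Arm $i$ yields independent Gaussian rewards with unknown mean $P_i$ and unit variance. An *instance* is a vector $P\in\mathbb R^K$ with a unique best arm $i^*(P)$. Its gaps are $\Delta_i(P)=P_{i^*(P)}-P_i$ for $i\ne i^*(P)$, and $\Delta_{\min}(P)$ is the smallest of them. The forecaster draws arms adaptively and then recommends an arm $J$. The probability of error is $\mathrm{PoE}(P)=\mathbb P_P[J\ne i^*(P)]$.

### 1.1 Computing a minimax optimal algorithm

A fixed-budget algorithm must trade its accuracy on one instance against its accuracy on others. Komiyama et al. (2022) let the user specify this tradeoff by a complexity measure $H$. The rate of a sequence of algorithms $\pi=\{\pi_T\}$ and the minimax rate are

$$
R(\pi,H)=\inf_P H(P)\liminf_{T\to\infty}\frac1T\log\frac1{\mathrm{PoE}(P)},\qquad R^*(H)=\sup_\pi R(\pi,H).
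$$

They identify $R^*(H)$ with a limit $R^{\mathrm{go}}_\infty$ of game values and give two ways to turn $H$ into an algorithm. Delayed optimal tracking (DOT) approaches $R^*(H)$, but it needs the solution of an optimization over functions. Tracking by neural network (TNN) evaluates $H$ at sampled instances, fits a network that maps empirical means to an allocation, and then follows that network. TNN was run for $K=3$. A tractable optimal algorithm and a scalable learning procedure were both left open.

### 1.2 Contributions

We determine the factor by which a method with limited resources must fall short of $R^*(H)$. We work with *monotone* measures, for which enlarging the gaps never makes an instance harder. Such a measure cannot hide a requirement at one isolated instance.

- **Learning before sampling.** With $q$ evaluations of $H$ during training, or with a model of $q$ bits, the loss is $\Omega(K/\log q)$ (Theorem 3). Uniform sampling loses $O(K)$. Polynomial training or a network of polynomial size therefore improves on its worst case by at most a factor $O(\log K)$.
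- **Computing during sampling.** With $q$ evaluations made at any time, the loss is $\Omega(\log K/\log\log q)$ (Theorem 4). A constant fraction of the minimax rate requires $\exp(K^{\Omega(1)})$ evaluations.
- **Matching algorithms.** Both orders are attained (Theorem 8). We also give a deterministic polynomial-time method with loss $O(\log K)$ for all monotone measures.

The lower bounds apply to arbitrary sampling and recommendation rules, and they hold at every finite $T$. Appendix A collects the notation.

### 1.3 Related work

Successive rejects (Audibert et al., 2010) and sequential halving (Karnin et al., 2013) are efficient, and their rates have the optimal order for the standard measures (Carpentier and Locatelli, 2016). They do not take $H$ as an input. Degenne (2023) and Goldberger (2026) prove statistical obstructions to matching the best static allocation on every instance.

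The closest work is by Komiyama et al. (2025). They show that a solution of the one-shot allocation game of Komiyama et al. (2022) yields half of the value of that game. They also give a closed-form constant-factor allocation for $H_1=\sum_{i\ne i^*}\Delta_i^{-2}$. For general $H$ the allocation must still be computed. Vijayan (2025) computes nearly optimal policies for a small number of simple hypotheses. We know of no earlier lower bound on evaluations or model size in this problem, and no earlier efficient method with loss $o(K)$ for all monotone measures.

Several of our tools come from combinatorial optimization.

- Planting a set that value queries cannot find is a standard device (Mirrokni et al., 2008; Blumrosen and Nisan, 2009). Planting many sets to obstruct learning follows Balcan and Harvey (2011).
- Our recursion (4) is a local-ratio computation (Bar-Yehuda and Even, 1985), close to that of Akcoglu et al. (2002).
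- The random subsets in Algorithm 2 are inspired by the quasi-sunflowers of Rossman (2014).

The difficulty specific to our problem is that the background hiding a planted set must itself have a large minimax rate.

## 2 Minimax rate of monotone measures

### 2.1 Measures and methods

We call a function $H$ from instances to $(0,\infty)$ *monotone* if, for all $\lambda>0$ and all $P,P'$ with the same best arm,

$$
\Delta_i(P)\le\lambda\,\Delta_i(P')\ \text{ for all } i\ne i^*(P)
\quad\Longrightarrow\quad H(P')\le\lambda^2H(P). \tag{1}
$$

Equivalently, given the best arm, $H$ is a nonincreasing function of the gaps that is homogeneous of degree $-2$.

By taking monotone limits, we extend $H$ to instances in which some arms are *deleted*, that is, have mean $-\infty$, and at least two arms remain. We require these limits to be positive. Examples include $H_1$, the measure $H_2$ of Audibert et al. (2010), the Gaussian fixed-confidence complexity, and versions of these that weight the arms differently.

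A *method* maps each monotone $H$ to a sequence of possibly randomized algorithms $\pi^H$. Its *loss* is $\sup_H R^*(H)/R(\pi^H,H)$, which is at least one. We consider three restrictions, each with an integer parameter $q$.

- An **online** method accesses $H$ only by evaluating it at instances of its choice, possibly with deleted arms. It may do so at any time. The expected number of evaluations is at most $q$ for every $H$, every $T$ and every vector of means.
- An **offline** method is an online method that makes all its evaluations before the first draw.
- A **$q$-bit** method depends on $H$ only through a string of $q$ bits. This string may be an arbitrary function of $H$ and $T$.

No other computation is restricted. TNN is offline. It is also a $q$-bit method, where $q$ is the storage taken by the network.

Let $L^{\mathrm{on}}(K,q)$, $L^{\mathrm{off}}(K,q)$ and $L^{\mathrm{bit}}(K,q)$ be the infimal losses in the three classes. We write $\asymp$ for equality up to universal constant factors.

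**Theorem 1** (Price of limited computation). For all $K\ge2$ and $q\ge K^6$,

$$
L^{\mathrm{off}}(K,q)\asymp L^{\mathrm{bit}}(K,q)\asymp 1+\frac{K}{\log q},
\qquad
L^{\mathrm{on}}(K,q)\asymp 1+\frac{\log K}{\log\log q}.
$$

The proofs of this and the following statements are in Appendix B.

### 2.2 A formula for the rate

For an arm $j$ and a nonempty set $A\subseteq[K]\setminus\{j\}$, consider the instance in which $j$ has mean $1$, the arms of $A$ have mean $0$, and the other arms are deleted. Let $w_j(A)$ be the value of $1/H$ at this instance. By (1), $w_j(A)$ is nonincreasing in $A$. Define

$$
W(H)=\max_{\sigma}\sum_{k=2}^K w_{\sigma_k}\big(\{\sigma_1,\dots,\sigma_{k-1}\}\big),
$$

where $\sigma$ ranges over the orderings of the arms.

**Theorem 2** (Minimax rate up to a constant). Every monotone $H$ satisfies

$$
\frac1{192\,W(H)}\le R^*(H)\le\frac1{2\,W(H)}.
$$

For $H_1$ we have $w_j(A)=1/|A|$, which recovers the known order $1/\log K$. We will use Theorem 2 to certify that our hard measures have large minimax rates.

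**Remark 1** (Symmetric measures). If $H$ is invariant under relabeling the arms, then $w_j(A)$ depends only on $|A|$. The algorithm behind Theorem 2 then needs only $K-1$ evaluations. Our lower bounds thus concern measures that distinguish between arms, and they do not assert that $H_1$ is hard.

**Remark 2** (Bernoulli arms). Theorem 1 also holds for Bernoulli rewards. The algorithms need only sub-Gaussian rewards. Each change-of-measure argument involves finitely many mean vectors, and an increasing affine map sends them into $[1/4,3/4]^K$ without changing $H(P)(Q_i-P_i)^2$. There the Bernoulli divergence is at most $6(Q_i-P_i)^2$, so only the constants change.

## 3 Lower bounds

Both constructions use the following template. Take weights $v_j>0$, a number $\mu\ge1$, and for each arm $j$ a nonempty family $\mathcal C_j$ of subsets of $[K]\setminus\{j\}$. For an instance with best arm $j$, set

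$$
\frac1{H(P)}=v_j\min\Big\{\Delta_{\min}(P)^2,\ \frac{\phi_j(P)^2}{\mu}\Big\},
\qquad
\phi_j(P)=\max_{C\in\mathcal C_j}\ \min_{i\in C}\Delta_i(P), \tag{2}
$$

with $\min\emptyset=\infty$. This measure is monotone. It demands an exponent up to $\mu$ times larger when all arms of some $C\in\mathcal C_j$ are far from the best. In particular,

$$
w_j(A)=\begin{cases}v_j&\text{if } A \text{ is disjoint from some } C\in\mathcal C_j,\\ v_j/\mu&\text{otherwise.}\end{cases} \tag{3}
$$

We start from a background measure $H_0$ of this form. To *plant* a pair $(j,C)$ means to add $C$ to $\mathcal C_j$.

### 3.1 PoE of methods that learn before sampling

**Theorem 3** (Offline and $q$-bit methods). Let $K\ge32$, $q\ge1$ and $k=\lceil\log_2(16q)\rceil\le K-2$. There is a finite list of pairs $(H,P)$, with $H$ monotone and $W(H)\le3k+1$, that has the following property. For every $T$, and for every offline method with $q$ evaluations or $q$-bit method, some pair on the list satisfies

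$$
\mathrm{PoE}(P)\ge\frac14\exp\Big(-\frac{8T}{K\,H(P)}\Big).
$$

In this construction, the rewards show that about half of the arms are contenders. The measure $H$ singles out one arm of this half for protection. A method that can no longer consult $H$ does not know which one.

### 3.2 PoE of methods that compute during sampling

An online method escapes the last construction by evaluating $H$ near the observed means. Monotonicity also lets it test many candidate sets at once, by deleting their union. The next construction withstands both strategies.

**Theorem 4** (Online methods). Let $q\ge K^6$ and $a=\lfloor\log K/(6\log\log q)\rfloor\ge2$. There is a finite list of pairs $(H,P)$, with $H$ monotone, $W(H)\le4$ and $H(P)\le K^2$, that has the following property. For every $T$ and every online method with $q$ evaluations, some pair on the list satisfies

$$
\mathrm{PoE}(P)\ge\frac14\exp\Big(-\frac{24\,T}{a\,H(P)}\Big).
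$$

We split the arms into $a$ groups of rapidly increasing size. The background demands a large exponent for one group whenever almost all arms of every other group are far from the best. These demands nearly exclude one another, which keeps $W(H)$ bounded.

The planted set contains only a few random arms from each larger group. An evaluation that moves almost all arms of these groups away is masked by the background, and any other evaluation is unlikely to move all the planted arms. The method must therefore divide its budget among all $a$ groups.

**Remark 3** (Finite budgets). Since the bounds hold for each $T$, we may let $q$ depend on $T$. Take $T=K^4$ in Theorem 4, with $K$ large. By Lemma 6 below, the algorithm behind Theorem 2 has $\log(1/\mathrm{PoE}(P))=\Omega(T/H(P))$ on the whole list. A method with $\mathrm{poly}(K,T)$ evaluations falls short of this by a factor $\Omega(\log K/\log\log K)$ on some pair.

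**Remark 4** (Simplicity of the measures). The two bounds on evaluations plant a single pair. The resulting measures have descriptions of $O(K)$ bits and can be evaluated by sorting the gaps. The $q$-bit bound necessarily uses measures with longer descriptions.

## 4 Matching algorithms

### 4.1 Allocations from covers

Fix empirical means $Q\in\mathbb R^K$. Order the arms by decreasing $Q_i$, breaking ties by index, and let $b=b(Q)$ be the first arm. Let $B\subseteq[K]\setminus\{b\}$ be nonempty. For $j\in B$, let $B_j$ be the set of arms of $B$ that precede $j$, and put

$$
f_j(S)=w_j\big(\{b\}\cup(B_j\setminus S)\big),\qquad S\subseteq B.
$$

This function is nondecreasing in $S$.

Write $y(S)=\sum_{i\in S}y_i$. A nonnegative vector $y$ supported on $B$ is an *$s$-cover* of $B$ if

$$
y_j+y(S)\ge f_j(S)\qquad\text{for all } j\in B \text{ and } S\subseteq B_j \text{ with } |S|\le s.
$$

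Its *value* is $V=y(B)>0$. Its *allocation* is the probability vector

$$
r=\frac13\Big(\mathbf 1_{\{b\}}+\frac yV+\frac{\mathbf 1_B}{|B|}\Big).
$$

The cover *settles* an arm $j\in B$ if $y_j/V\le(s+1)/|B|$. Fewer than $|B|/(s+1)$ arms of $B$ remain unsettled. In particular, every arm is settled when $s\ge|B|$.

**Lemma 5.** If an $s$-cover of value $V$ settles $i^*(P)$, then its allocation satisfies

$$
H(P)\sum_i r_i(Q_i-P_i)^2\ge\frac1{12V}.
$$

Algorithm 1 turns an allocation rule into a sampling algorithm. It borrows the stored samples of DOT. A conversion with a better constant is due to Komiyama et al. (2025). We include this version because it calls the rule only $K$ times and has a short finite-time analysis.

> **Algorithm 1: Voting with stored samples**
>
> 1. Let $n=\lfloor T/(2K)\rfloor$. Draw a block of $n$ samples from each arm $i$. Let $Q_i$ be its mean, and give it credit $c_i=1$.
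> 2. Repeat $K$ times:
>    - Compute $r=r(Q)$ and $\tau=\min_{i:r_i>0}c_i/r_i$.
>    - Give $\tau$ votes to $b(Q)$, and set $c\leftarrow c-\tau r$.
>    - Choose one arm with $c_i=0$ and draw a new block from it. Replace $Q_i$ by the mean of that block and reset $c_i=1$.
> 3. Recommend an arm with the most votes.

**Lemma 6.** Suppose that a possibly randomized rule $r(\cdot)$ always satisfies $H(P)\sum_i r_i(Q)(Q_i-P_i)^2\ge\rho$ when $i^*(P)\ne b(Q)$. Then, for $T\ge 2K$, Algorithm 1 has

$$
\mathrm{PoE}(P)\le2^K\exp\Big(-\frac{\rho Kn}{8H(P)}\Big).
$$

Its rate is therefore at least $\rho/16$.

### 4.2 Finding covers

Given upper bounds $\hat f_j(S)\ge f_j(S)$, go through $B$ from first to last and set

$$
y_j=\max_{S\subseteq B_j,\ |S|\le s}\big\{\hat f_j(S)-y(S)\big\}. \tag{4}
$$

Let $S_j$ be a maximizer. The choice $S=\emptyset$ shows that $y_j>0$, and $y$ is an $s$-cover by construction.

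We bound its value by a backward pass. Given $D\subseteq B$, go through $B$ from last to first. Select $i$ if $i\notin D$ and $i\notin S_j$ for every $j$ already selected. Let $A(D)$ be the selected set, and put

$$
X(D)=\sum_{j\in A(D)}f_j(S_j\cup D).
$$

Using $\hat f=f$ takes up to $K^{s+1}$ evaluations. Algorithm 2 reduces this to $2^s\,\mathrm{poly}(K)$. It checks its own output, because even a small constant probability of a bad allocation could destroy the error exponent.

> **Algorithm 2: Sampled cover**
>
> 1. Let $m=\lceil2^{s+1}(s+2)\log K\rceil$. Draw independent uniform subsets $D_1,\dots,D_m$ of $B$, and let $D_0=B$.
> 2. Evaluate all $f_j(D_t)$. Set $\hat f_j(S)=\min\{f_j(D_t):D_t\supseteq S\}$ and compute $y$ by (4).
> 3. Draw a new uniform subset $D$ of $B$. If $y(B)\le8X(D)$, return $y$. Otherwise start again.

**Lemma 7.** Write $W=W(H)$.

(a) If $f\le\hat f\le f+\eta$, then (4) gives a cover of value at most $W+K\eta$.

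(b) Algorithm 2 returns a cover of value at most $8W$, and its expected number of trials is at most $16K$.

### 4.3 Optimality

The offline method partitions the arms into small groups and covers each group from a precomputed table. The online method covers all arms, discards the settled ones, and repeats. In both cases the allocation is the average of the allocations of the covers.

**Theorem 8** (Matching methods). Let $k,s\in[K]$.

(i) A deterministic offline method with at most $K^22^k$ evaluations, which stores at most $K^32^k$ bits, has loss at most $192\lceil K/k\rceil$.

(ii) A deterministic polynomial-time online method with $O(K^3)$ evaluations has loss at most $96\lceil\log_2K\rceil$.

(iii) An online method with $O(2^sK^4\log^2K)$ expected evaluations has loss at most $768\lceil\log K/\log(s+1)\rceil$.

## 5 Conclusion

For general monotone measures, polynomially many evaluations do not secure a constant fraction of the minimax rate. The timing of the evaluations matters. The best loss is of order $K/\log K$ if they precede the experiment, and of order $\log K/\log\log K$ if they may depend on the data. The following questions remain.

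- **Explicit measures.** Does Theorem 4 have a counterpart, under a complexity assumption, when $H$ is given as a circuit?
- **Running time.** Theorem 8(iii) counts evaluations, while the direct computation of (4) takes time $K^{O(s)}$. Can its loss be attained in time $2^{O(s)}\mathrm{poly}(K)$?
- **Constants.** We have not optimized the constants, and the lower bounds say little about moderate $K$.

## Appendix A. Notation table

| Symbol | Meaning |
|---|---|
| $N_i$ | number of draws of arm $i$ in $T$ rounds |
| $q$ | allowed number of evaluations or bits |
| $w_j(A)$ | value of $1/H$ when $j$ leads $A$ by one and the other arms are deleted |
| $W=W(H)$ | largest sum of these values along an ordering |
| $b$ | first arm in the empirical order |
| $B_j$ | arms of $B$ that precede $j$ in that order |
| $f_j(S)$ | $w_j(\{b\}\cup(B_j\setminus S))$ |
| $y$, $V$ | a cover and its value |

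## Appendix B. Proofs

We use one external result. Consider any algorithm with budget $T$, any mean vectors $Q,P$, and any event $F$ determined by the run, including its internal randomness. Lemma 1 of Kaufmann et al. (2016) bounds the left side of (5) from below by the binary relative entropy between $\mathbb P_Q[F]$ and $\mathbb P_P[F]$. Hence

$$
\sum_i\mathbb E_Q[N_i]\frac{(Q_i-P_i)^2}{2}\ \ge\ \mathbb P_Q[F]\log\frac1{\mathbb P_P[F]}-\log2. \tag{5}
$$

### B.1 Proof of Theorem 2

For the lower bound on $R^*(H)$, take $B=[K]\setminus\{b\}$, $s=K$ and $\hat f=f$. Lemma 7(a) gives a cover of value at most $W$, and this cover settles every arm of $B$. Lemmas 5 and 6 apply with $\rho=1/(12W)$ and give a rate of at least $1/(192W)$. The proofs of these lemmas do not use Theorem 2.

For the upper bound, we raise one arm at a time, as Carpentier and Locatelli (2016) do, with widely separated scales as in Goldberger (2026). Suppose that $R(\pi,H)\ge R>0$. Relabel the arms so that the identity ordering attains $W$.

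For $\Lambda>1$, let $Q_i=-\Lambda^{2i}$. For $k\ge2$, let $P^k$ be $Q$ with the mean of arm $k$ changed to $\Lambda^{2k+1}$. All gaps of $P^k$ are at least $\Lambda^{2k+1}$, and those of the arms $i>k$ are at least $\Lambda^{2k+2}$. By (1),

$$
1/H(P^k)\ge\Lambda^{4k+2}\,w_k^\Lambda .
$$

Here $w_k^\Lambda$ is the value of $1/H$ when arm $k$ is best, the earlier arms have gap $1$, and the later arms have gap $\Lambda$.

Since $R>0$, we have $\mathbb P_Q[J=1]\to1$. The event $\{J=1\}$ is an error under $P^k$, so (5) gives

$$
\liminf_{T\to\infty}\frac{\mathbb E_Q[N_k]}T\ge\frac{2R\,w_k^\Lambda}{(1+1/\Lambda)^2}.
$$

The left sides sum to at most one. As $\Lambda\to\infty$ we have $w_k^\Lambda\to w_k([k-1])$, and so $2RW\le1$. ∎

### B.2 Two lemmas on planting

**Lemma 9.** Let $H_0$ have the form (2), with all sets in all families nonempty. For every instance $P'$ with best arm $j$, possibly with deleted arms, there is a set $A\subseteq[K]\setminus\{j\}$ with two properties:

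- $A$ meets every member of $\mathcal C_j$;
- planting $(j^*,C)$ changes the value at $P'$ only if $j^*=j$ and $C\cap A=\emptyset$.

*Proof.* Take $A=\{i\ne j:\Delta_i(P')\le\phi_j(P')\}$. It meets every member of $\mathcal C_j$ by the definition of $\phi_j$. Planting changes the value only if $j^*=j$ and $\min_{i\in C}\Delta_i(P')>\phi_j(P')$. ∎

**Lemma 10.** Fix $T$, an online method and a monotone $H_0$. Let $(H,Q,P)$ be a random triple that takes finitely many values and is independent of the method's randomness. Run the method with measure $H_0$ and reward means $Q$. Suppose that, on average over the triple:

(a) the probability that the run recommends $i^*(P)$, or evaluates an instance at which $H\ne H_0$, is at most $1/8$;

(b) the quantity $H(P)\sum_i\mathbb E_Q[N_i](Q_i-P_i)^2/2$ is at most $\varepsilon T$.

Then, with probability at least $1/2$ over the triple, the method run with $H$ satisfies

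$$
\mathrm{PoE}(P)\ge\frac14\exp\Big(-\frac{8\varepsilon T}{H(P)}\Big).
$$

*Proof.* Let $F$ be the complement of the event in (a). Apply Markov's inequality twice. With probability at least $1/2$ over the triple, $\mathbb P_Q[F]\ge1/2$ and the quantity in (b) is at most $4\varepsilon T$.

For such a triple, apply (5) to the method run with $H_0$. This gives $\mathbb P_P[F]\ge\frac14\exp(-8\varepsilon T/H(P))$. Now couple the runs with $H_0$ and with $H$ by giving them the same rewards and internal randomness. On $F$ they coincide, and the recommendation is wrong for $P$. ∎

### B.3 Proof of Theorem 3

*Background.* In (2), let $v_j=1$ and $\mu=K$. Let $\mathcal C_j$ consist of all subsets of $[K]\setminus\{j\}$ of size $K-1-k$. A set $A\subseteq[K]\setminus\{j\}$ is disjoint from one of them exactly when $|A|\le k$. By (3), $W(H_0)\le k+1$. Planting one pair increases $W$ by at most one.

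*The planted pair.* Choose $j$ uniformly, and let $C$ be a uniform subset of $[K]\setminus\{j\}$. Let $H^{j,C}$ be $H_0$ with this pair planted. Let $Q^C$ have mean $-\sqrt K$ on $C$ and mean $0$ elsewhere. Let $P^{j,C}$ be $Q^C$ with the mean of arm $j$ raised to $1$. Then $H^{j,C}(P^{j,C})\le1$.

Given $C$, the arm $j$ is uniform outside $C$. The variable $K-|C|$ has the law of $1+\mathrm{Bin}(K-1,1/2)$, so $\mathbb E[1/(K-|C|)]\le2/K$. Hence, for any algorithm that does not depend on the pair,

$$
\mathbb E_{j,C}\,\mathbb E_{Q^C}[N_j]\le\frac{2T}K,\qquad
\mathbb E_{j,C}\,\mathbb P_{Q^C}[J=j]\le\frac2K\le\frac1{16}. \tag{6}
$$

*Offline methods.* In the run with $H_0$, the evaluations precede all rewards and are therefore independent of $(j,C)$. The set $A$ of Lemma 9 has more than $k$ elements, so each evaluation detects the planted pair with probability at most $2^{-k}$. Some evaluation detects it with probability at most $q2^{-k}\le1/16$.

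Together with (6), this verifies the assumptions of Lemma 10 for the triple $(H^{j,C},Q^C,P^{j,C})$ with $\varepsilon=1/K$. The claim follows.

*$q$-bit methods.* At budget $T$, the method uses one of $2^q$ fixed algorithms. Each of them can be viewed as an online method that makes no evaluations. By (6) and Lemma 10, a random pair *defeats* a given algorithm with probability at least $1/2$, meaning that

$$
\mathrm{PoE}(P^{j,C})\ge\frac14\exp\Big(-\frac{8T}{K\,H^{j,C}(P^{j,C})}\Big).
$$

Plant $q+2$ independent pairs in $H_0$, and call the result $H$. With probability at least $1-2^q2^{-(q+2)}=3/4$, each of the $2^q$ algorithms is defeated by a planted pair. Since $H\le H^{j,C}$ for every planted pair, the displayed bound also holds with $H$ in place of $H^{j,C}$.

It remains to bound $W(H)$. Suppose that planting increases $p=2k+1$ terms of the sum along some ordering. By (3), there are planted pairs $(j_1,C_1),\dots,(j_p,C_p)$ with distinct arms such that $j_u\notin C_v$ whenever $u<v$.

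Fix the indices of these pairs and condition on their arms being distinct. The last event then has probability $2^{-p(p-1)/2}=2^{-kp}$. A union bound over the indices shows that such a sequence exists with probability at most

$$
\big((q+2)2^{-k}\big)^p\le1/4.
$$

If there is no such sequence, then $W(H)\le W(H_0)+2k\le3k+1$. Thus some outcome has both required properties. All measures and instances used come from a finite set that does not depend on $T$. ∎

### B.4 Proof of Theorem 4

*Groups.* Let $u=\lceil a\log(16q)\rceil$ and $z=a^2u$. Since $q\ge K^6$, we have $a\le(\log q)/36$ and $z\le3a^3\log q\le(\log q)^4$. Hence

$$
\sum_{l=1}^az^l\le2z^a\le z^{3a/2}\le(\log q)^{6a}\le K.
$$

Partition the arms into groups $G_1,\dots,G_a$ of sizes $n_l$, with $n_l=z^l$ for $l<a$ and $n_a\ge z^a$.

*Background.* In (2), let $\mu=a$. For $j\in G_l$, let $v_j=1/n_l$. Let $\mathcal C_j$ consist of the sets $C\subseteq[K]\setminus G_l$ that omit at most $n_{l'}/a$ arms of each group $G_{l'}$ with $l'\ne l$. These sets are nonempty. A set $A$ is disjoint from one of them exactly when

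$$
|A\cap G_{l'}|\le n_{l'}/a\qquad\text{for all } l'\ne l. \tag{7}
$$

We claim that $W(H_0)\le3$. Fix an ordering and apply (3). The terms equal to $v_j/a$ sum to at most one.

For the other terms, reveal the arms in order. Stop when some group $G_{l_0}$ first has more than a fraction $1/a$ of its arms revealed. The arms of $G_{l_0}$ have total weight one. An arm outside $G_{l_0}$ whose predecessors satisfy (7) must have been revealed before we stopped. Each group contributes weight at most $1/a$ of such arms, so their total weight is at most one. This proves the claim, and planting one pair gives $W(H)\le4$.

*The planted pair.* Choose $l$ uniformly from $[a]$ and $j$ uniformly from $G_l$. From each group $G_{l'}$ with $l'>l$, draw $u$ arms independently and uniformly. Let $S$ be the set of all arms drawn. Let $H$ be $H_0$ with $(j,C)$ planted, where

$$
C=G_1\cup\dots\cup G_{l-1}\cup S.
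$$

Put $g_t=a^{-t/2}$ for $0\le t\le a$. Let $Q$ have mean $-g_t$ on $G_t$ for every $t\in[a]$. This vector does not depend on the planted pair. Obtain $P$ from $Q$ by raising arm $j$ to $g_l$ and lowering the arms of $S$ to $-g_{l-1}$.

The best arm of $P$ is $j$. All its gaps are at least $g_l$, and those of the arms in $C$ are at least $g_{l-1}=\sqrt a\,g_l$. Therefore

$$
H(P)\le n_l/g_l^2\le Ka^a\le K^2. \tag{8}
$$

*Condition (a) of Lemma 10.* The run with $H_0$ and $Q$ is independent of the planted pair. Condition on $(l,j)$, and consider an evaluated instance with best arm $j$. Its set $A$ from Lemma 9 violates (7) for some $l'\ne l$.

- If $l'<l$, then $A$ meets $C$.
- If $l'>l$, then $A$ is disjoint from $S$ with probability at most $(1-1/a)^u\le1/(16q)$.

So the run detects the pair with probability at most $1/16$. It recommends $j$ with probability at most $1/(az)\le1/16$.

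*Condition (b) of Lemma 10.* Arm $j$ moves by $2g_l$, and each arm of $S$ moves by at most $\sqrt a\,g_l$. By (8),

$$
H(P)\sum_i\mathbb E_Q[N_i]\frac{(Q_i-P_i)^2}2
\ \le\ 2n_l\,\mathbb E_Q[N_j]+\frac{a\,n_l}2\sum_{i\in S}\mathbb E_Q[N_i].
$$

The average of the first term is $2T/a$. Given $l$, each arm belongs to $S$ with probability at most $u/(zn_l)$. The average of the second term is thus at most $auT/(2z)=T/(2a)$. Lemma 10 with $\varepsilon=3/a$ completes the proof. ∎

### B.5 Proof of Lemma 5

Let $j=i^*(P)$ and $d_i=|Q_i-P_i|$. Consider the arms $i\in B_j$ with $d_i>\max\{d_b,d_j\}$. Let $S$ consist of the $s$ of them with the largest $d_i$, or of all of them if there are fewer than $s$. Put

$$
A=\{b\}\cup(B_j\setminus S),\qquad \lambda=\max_{i\in A\cup\{j\}}d_i .
$$

Every $i\in A$ has $Q_i\ge Q_j$, so $\Delta_i(P)\le d_i+d_j\le2\lambda$. By (1) and the cover property,

$$
1/H(P)\le4\lambda^2w_j(A)\le4\lambda^2\big(y_j+y(S)\big).
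$$

Every $i\in S$ has $d_i\ge\lambda$, so $\lambda^2y(S)\le\sum_{i\in S}y_id_i^2$. For the remaining term there are three cases.

- If $\lambda=d_j$, then $\lambda^2y_j=y_jd_j^2$.
- If $\lambda=d_b$, then $\lambda^2y_j\le Vd_b^2$.
- Otherwise, at least $s+1$ arms of $B$ have $d_i\ge\lambda$. Since $j$ is settled, $\lambda^2y_j\le(V/|B|)\sum_{i\in B}d_i^2$.

In each case $\lambda^2(y_j+y(S))\le3V\sum_ir_id_i^2$, which proves the lemma. ∎

### B.6 Proof of Lemma 6

The total number of votes equals the total credit spent. This is at least $K$, since each of the $K$ replaced blocks has spent one unit.

If the recommendation is wrong, then at least half of the votes went to arms other than $i^*(P)$. Summing the assumed inequality over the steps that cast those votes gives

$$
\sum_{\text{steps}}\tau\sum_ir_i(Q_i-P_i)^2\ge\frac{K\rho}{2H(P)}.
$$

Each block spends at most one unit of credit. The left side is therefore at most the sum $\Sigma$, over all $2K$ blocks, of the squared difference between the block mean and the true mean.

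Given the past, the difference $\xi$ of a new block satisfies $\mathbb E[e^{n\xi^2/4}]\le\sqrt2$. Thus $\mathbb E[e^{n\Sigma/4}]\le2^K$, and Markov's inequality gives the result. ∎

### B.7 Proof of Lemma 7

For $j\in A(D)$, the selected arms that precede $j$ lie in $B_j\setminus(S_j\cup D)$. Hence

$$
f_j(S_j\cup D)\le w_j\big(\{b\}\cup(A(D)\cap B_j)\big).
$$

Consider the ordering that lists $b$, then $A(D)$ in the empirical order, and then the other arms. It shows that

$$
X(D)\le W\qquad\text{for every } D\subseteq B. \tag{9}
$$

(a) Take $D=\emptyset$. Every arm of $B$ is selected or belongs to $S_j$ for a selected $j$. By (4) and (9),

$$
V\le\sum_{j\in A(\emptyset)}\big(y_j+y(S_j)\big)=\sum_{j\in A(\emptyset)}\hat f_j(S_j)\le X(\emptyset)+K\eta\le W+K\eta.
$$

(b) Since $f_j$ is nondecreasing, $\hat f\ge f$, so $y$ is a cover. A returned cover has value at most $8W$ by (9). It remains to show that a trial succeeds with probability at least $1/(16K)$.

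For each $j\in B$ and $S\subseteq B_j$ with $|S|\le s$, fix a median $\theta_{j,S}$ of $f_j(S\cup D)$ under a uniform subset $D$. For $t\ge1$, the law of $D_t$ conditioned on $D_t\supseteq S$ is that of $S\cup D$. So each such $t$ forces $\hat f_j(S)\le\theta_{j,S}$ with probability at least $2^{-s-1}$.

There are at most $K^{s+1}$ pairs $(j,S)$, and $(1-2^{-s-1})^m\le K^{-s-2}$. With probability at least $1/2$, we therefore have $\hat f_j(S)\le\theta_{j,S}$ for all pairs. Fix $D_1,\dots,D_m$ with this property.

Let $p_i=\mathbb P[i\in A(D)]$ for the new subset $D$. Whether $i$ lies in $S_j$ for a selected $j$ depends only on which later arms are in $D$. A union bound gives

$$
p_i\ge\frac12\Big(1-\sum_{j:\,i\in S_j}p_j\Big),
\qquad\text{so}\qquad
p_i+\sum_{j:\,i\in S_j}p_j\ge\frac12.
$$

Define

$$
X'=\sum_{j\in A(D)}\hat f_j(S_j)\,\mathbf 1\big[f_j(S_j\cup D)\ge\hat f_j(S_j)\big]\le X(D).
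$$

The indicator equals one with probability at least $1/2$, by the choice of the median. It depends only on $D\cap B_j$, so it is independent of the event $j\in A(D)$. Therefore

$$
\mathbb E X'\ge\frac12\sum_jp_j\big(y_j+y(S_j)\big)
=\frac12\sum_iy_i\Big(p_i+\sum_{j:\,i\in S_j}p_j\Big)\ge\frac V4.
$$

Also $X'\le KV$, because $\hat f_j(S_j)=y_j+y(S_j)\le V$. It follows that $\mathbb P[X'\ge V/8]\ge1/(8K)$, as required. ∎

### B.8 Proof of Theorem 8

Suppose that for each $Q$ we find at most $M$ covers, each of value at most $\kappa W$, such that every arm other than $b$ is settled by one of them. By Lemma 5, the average of their allocations satisfies the assumption of Lemma 6 with $\rho=1/(12\kappa MW)$. Since $R^*(H)\le1/(2W)$, Algorithm 1 then has

$$
\text{loss}\le96\,\kappa M. \tag{10}
$$

(i) Fix a partition of the arms into $M=\lceil K/k\rceil$ groups of size at most $k$. Before sampling, evaluate $w_j(\{b\}\cup A)$ for every $j$, every $b\ne j$, and every subset $A$ of the group of $j$ with $j\notin A$. There are at most $K^22^k$ such values, and their maximum $w_{\max}$ is at most $W$.

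Store each ratio $w/w_{\max}$, rounded up to a multiple of $1/K$. This takes at most $K$ bits per value.

Given $Q$, apply (4) with $s=k$ to each nonempty set $G\setminus\{b\}$, where $G$ is a group, using the rounded values as $\hat f$. The factor $w_{\max}$ need not be stored, because it cancels in $y/V$. Every arm is settled, and Lemma 7(a) with $\eta=W/K$ gives $\kappa=2$.

(ii) and (iii) Start with $B=[K]\setminus\{b\}$. Find an $s$-cover of $B$, replace $B$ by its unsettled arms, and repeat until $B$ is empty. Each stage shrinks $B$ by a factor greater than $s+1$, so at most $M=\lceil\log K/\log(s+1)\rceil$ stages are needed.

For (ii), use $s=1$ and $\hat f=f$, so that $\kappa=1$. A stage takes $O(|B|^2)$ evaluations, and Algorithm 1 computes $K$ allocations. The total is $O(K^3)$.

For (iii), use Algorithm 2, so that $\kappa=8$. A trial takes at most $(m+2)K$ evaluations. The expected total is at most

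$$
K\cdot M\cdot16K\cdot(m+2)K=O(2^sK^4\log^2K).
$$

In all three cases, (10) gives the stated loss. ∎

### B.9 Proof of Theorem 1

*Lower bounds.* The lists in Theorems 3 and 4 are finite. For a given method, one pair $(H,P)$ therefore satisfies the PoE bound for infinitely many $T$. This bounds the liminf in the definition of the rate, and gives $R(\pi^H,H)\le8/K$ and $R(\pi^H,H)\le24/a$, respectively. By Theorem 2,

$$
L^{\mathrm{off}},\ L^{\mathrm{bit}}\ \ge\ \frac{K}{8\cdot192\,(3k+1)},
\qquad
L^{\mathrm{on}}\ \ge\ \frac{a}{24\cdot192\cdot4}.
$$

If the assumptions of Theorem 3 or 4 fail, then the corresponding expression in Theorem 1 is bounded by a universal constant. In that case it suffices that every loss is at least one.

*Upper bounds.* Apply Theorem 8(i) with $k=\min\{K,\lfloor\frac12\log_2q\rfloor\}$. Then $K^32^k\le q$, which gives the bounds on $L^{\mathrm{off}}$ and $L^{\mathrm{bit}}$.

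Apply Theorem 8(iii) with $s=\min\{K,\lfloor\frac16\log_2q\rfloor\}$. Once $K$ exceeds a universal constant, the expected number of evaluations is at most $K^52^s\le q$. This gives the bound on $L^{\mathrm{on}}$. For smaller $K$, the offline method is also an online method and already has bounded loss. ∎
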